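\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On the Optimality of Full Disclosure in Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a planner can reduce the expected number of mistakes in the canonical binary model of sequential social learning by controlling what agents see of past actions. For symmetric signals whose log-likelihood ratio has a positive, smooth, log-concave density, the answer turns on the curvature of $q/F(q)$ for $q\le 1/2$, where $F$ is the distribution of private beliefs. If this function is concave by a margin that vanishes in the tail, full disclosure is the unique optimal policy at every finite horizon. If it is convex by the same margin at one point, full disclosure is suboptimal at all long horizons. The first condition requires accurate private signals, but it can hold even when learning is inefficient. For every level of signal accuracy, we also construct a distribution under which full disclosure uniquely minimizes the expected total number of mistakes. Full disclosure therefore cannot always be improved upon, which answers a question of Brandl, Huang, and Jain.
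\end{abstract}

\maketitle

\section{Introduction}

Should people be shown what others have done? Since \citet{banerjee}, the theory of herding has suggested that some of the history should be hidden. An agent who sees the past leans on it, and her own action then says little about what she knows. Withholding information hurts her but helps her successors, and she has many successors. One might expect that a patient planner with complete control over social information can always exploit this externality to some degree.

We show that he cannot, and we identify a condition on private signals that separates the two cases. Our setting is that of \citet*{bhj}. Agents arrive in sequence, receive symmetric private signals about a binary state, and try to match the state. A planner sees their actions and commits to a rule, possibly random and dependent on the entire history, for what each agent is told. \citeauthor{bhj} prove that, for tail-regular signals, no such rule can turn an infinite expected number of mistakes into a finite one. They leave open which policy minimizes the expected number of mistakes and, in particular, whether full disclosure can always be improved upon.

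Our main result (Theorem~\ref{thm:main}) concerns signals whose log-likelihood ratio has a positive, smooth, log-concave density. Let $F$ be the distribution of private beliefs, and consider the function $q/F(q)$ on $(0,1/2]$. If it is concave by a certain margin, then full disclosure is the unique optimal policy for every finite population. It is then also optimal for every discount factor and for the undiscounted total. If the function is convex by the same margin at a single point, then the planner gains from withholding information in every large population. The margin vanishes in the tail of the distribution, and it is small everywhere when a single signal is rarely wrong. For accurate log-concave signals, concavity of $q/F(q)$ is therefore close to necessary and sufficient.

The theorem also determines which tails are compatible with optimal transparency. Among symmetric distributions with $F(q)$ of order $q^\alpha$, there is one for which full disclosure is optimal at every horizon if and only if $\alpha\le1$ (Corollary~\ref{cor:exponent}). This range includes $\alpha=1$, where learning is inefficient. Society can thus make infinitely many mistakes in expectation while every departure from full disclosure makes matters worse.

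The sufficient condition in Theorem~\ref{thm:main} holds only for accurate signals. Our second result (Theorem~\ref{thm:exact}) shows that the phenomenon does not depend on accuracy. For every $\eps\in(0,1/2)$, we construct a tail-regular signal that is wrong with probability $\eps$ and under which full disclosure uniquely minimizes the expected total number of mistakes. The minimum has a closed form.

The mechanism is the following. The planner would like agents to be less confident than he is, since they would then test the herd more often. But beliefs must be right on average. To make an agent less confident after one history, he must pool it with another history, after which she becomes more confident. He can move experimentation across histories, and the question is whether it is worth more where it arrives than where it leaves. When the planner assigns a small probability $q$ to the herd being wrong, a unit of experimentation is worth an amount roughly proportional to $q/F(q)$. Pooling replaces the value of this function at a mean by the mean of its values, so it backfires when the function is concave.

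To turn this approximation into exact optimality, we must rule out the pooling of any two beliefs, however close or far apart, at every date. This requires control of the curvature of equilibrium welfare that is uniform in the horizon. We obtain it from an exact recursion, which also shows that under log-concavity public information benefits every later agent (Proposition~\ref{prop:benchmark}).

\subsection*{Related Literature}
The model goes back to \citet{banerjee}, \citet{bhw}, and \citet{ss}. \citet{hmt} study the speed of learning under full disclosure, and \citet{rv} characterize when the expected number of mistakes is finite. The closest paper is \citet{bhj}, whose formulation of the planner's problem we adopt. These papers concern rates or finiteness. Ours concerns exact minimization over all disclosure policies.

Gains from keeping some agents uninformed are well known \citep{sgroi,adlo}. \citet{prss} find the best error rate when occasional agents follow their binary signals. Our argument for thin tails (Lemma~\ref{lem:thin}) uses this familiar device. The design of recommendations and evidence has also been studied when consumption generates information \citep{kmp,ch,kohli}. In our model, agents already hold the information and reveal it only through their choices.

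\citet{sst} study a planner who chooses agents' strategies. They use log-concavity to obtain monotonicity of posterior beliefs and show that optimal behavior is contrarian. We borrow their monotonicity property, and Proposition~\ref{prop:benchmark}(ii) is a local version of their contrarian motive. Our results show that disclosure may be of no use in pursuing that motive.

Finally, our optimality certificate is a dynamic version of the dual constraint for nonlinear persuasion in \citet{kolotilin} and \citet{kcw}, who give conditions for full disclosure in static problems. There the sender's payoff is a primitive. Here it is the continuation value of the learning process, and most of the work lies in establishing its shape.

\section{Model}\label{sec:model}

\subsection{Setup}
The state $\theta\in\{h,\ell\}$ is drawn uniformly. Agents $t=1,2,\ldots$ each choose an action $a_t\in\{h,\ell\}$ to maximize the probability that $a_t=\theta$. Agent $t$ has a private belief $q_t$ that the state is high. Private beliefs are i.i.d.\ given $\theta$, with conditional distribution functions $F_h,F_\ell$ and $F=(F_h+F_\ell)/2$. Throughout, these distributions are continuous, symmetric ($F_h(q)+F_\ell(1-q)=1$), and unbounded ($F(q)>0$ for all $q>0$). An agent acting alone errs with probability $\eps_F=F_h(1/2)$. The signal is \emph{tail-regular with exponent} $\alpha$ if $F(q)/q^\alpha$ is bounded away from zero and infinity as $q\to0$.

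\subsubsection*{Log-Concavity}
Let $\xi=\log(q_t/(1-q_t))$. We call the signal \emph{log-concave} if the unconditional distribution of $\xi$ has a positive, continuously differentiable, log-concave density $g$ on $\mathbb R$. By symmetry $g$ is even, and every such even density defines a signal. Put
\[
G(z)=\int_z^\infty g,\qquad \beta=-\frac{g'}{g},\qquad \eta=\frac gG,\qquad \alpha=\lim_{z\to\infty}\beta(z)\in(0,\infty].
\]
If the signal is also tail-regular, this $\alpha$ is its exponent. For example, the $\mathrm{Beta}(\alpha,\alpha)$ distribution of private beliefs is log-concave, with $g(z)\propto\cosh(z/2)^{-2\alpha}$. Define the \emph{curvature index}
\[
\kappa(z)=2\eta(z)-\beta(z)=\frac{(1/G)''(z)}{(1/G)'(z)},\qquad z\ge0.
\]
At $q=1/(1+e^z)$ we have $F(q)=G(z)$, and the second derivative of $q/F(q)$ has the sign of $\kappa(z)-1$. Thus $q/F(q)$ is concave on $(0,1/2]$ if and only if $\kappa\le1$.

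\subsection{Planner's Intervention}
The planner observes past actions and his own past messages. Denote this information by $\mathscr H_t$ and his belief by $\pi_t=\PP[\theta=h\mid\mathscr H_t]$. A \emph{disclosure policy} specifies a distribution of private messages to agent $t$ for each realization of $\mathscr H_t$. The policy is commonly known. We identify a message with the social belief $\nu_t$ that it induces, so
\begin{equation}\label{eq:bayes}
\EE[\pi_t\mid\nu_t]=\nu_t.
\end{equation}
Agent $t$ then chooses $h$ if and only if $q_t\ge1-\nu_t$. \emph{Full disclosure} means $\nu_t=\pi_t$, which yields the same behavior as showing every agent all earlier actions. There are no transfers, except in Section~\ref{sec:benchmark}.

\subsubsection*{Optimality Criterion}
Let $W_T$ be the number of mistakes among the first $T$ agents, and let $W=\lim_TW_T$. Learning is \emph{efficient} if $\EE[W]<\infty$. A policy is \emph{optimal at horizon} $T\le\infty$ if it minimizes $\EE[W_T]$, where $W_\infty=W$. Full disclosure is \emph{uniquely} optimal if it is optimal and every optimal policy has $\nu_t=\pi_t$ almost surely at all dates up to the horizon.

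\section{A Benchmark}\label{sec:benchmark}

Before turning to general policies, we consider two simpler interventions: releasing a public signal and offering a small subsidy.

\begin{proposition}\label{prop:benchmark}
Suppose the signal is log-concave and disclosure is full.
\begin{enumerate}
\item Each agent's mistake probability is a concave function of the initial public belief.
\item For every finite $T\ge3$, a sufficiently small subsidy to agent 2 for contradicting agent 1 strictly lowers $\EE[W_T]$.
\end{enumerate}
\end{proposition}

By part (i), a public signal released at any date weakly benefits every later agent. This can fail with binary signals \citep{bhw}. It also follows that the planner never gains by permanently destroying part of the public record. Any gain must come from keeping information and using it later.

Part (ii) shows that there is always something to gain from changing agents' behavior. When full disclosure is optimal below, the externality is still present, and disclosure is unable to correct any of it.

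\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following holds for every symmetric log-concave signal.
\begin{enumerate}
\item If $\kappa(z)\le1-Kg(z)^{1/4}$ for all $z\ge0$, then full disclosure is uniquely optimal at every finite horizon.
\item If $\kappa(z)\ge1+Kg(z)^{1/4}$ for some $z\ge0$, then full disclosure is suboptimal at every sufficiently long finite horizon. If learning under full disclosure is efficient, it is also suboptimal at the infinite horizon.
\end{enumerate}
\end{theorem}

In case (i), full disclosure also minimizes $\EE[W]$, by monotone convergence. It uniquely minimizes the discounted number of mistakes for every discount factor in $(0,1)$, because that criterion is a positive combination of the $\EE[W_T]$. The proof of (i) applies unchanged to any interior prior, and to a planner who starts with private information that never reveals the state.

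At $z=0$, the condition in (i) forces $g(0)$ to be small, which means that signals are accurate. For such signals the two conditions nearly meet.

\begin{corollary}\label{cor:accurate}
Consider symmetric log-concave signals, and let $\kappa^*=\sup_{z\ge0}\kappa(z)$.
\begin{enumerate}
\item Full disclosure is uniquely optimal at every finite horizon if $\kappa^*\le1-K(2\eps_F)^{1/4}$. It is suboptimal at all long finite horizons if $\kappa^*>1+K(2\eps_F)^{1/4}$.
\item There is an absolute constant $\alpha_0>0$ such that full disclosure is uniquely optimal at every finite horizon whenever $\alpha\le\alpha_0$. In particular, this holds for $\mathrm{Beta}(\alpha,\alpha)$ beliefs with $\alpha\le\alpha_0$.
\end{enumerate}
\end{corollary}

The next statement does not assume log-concavity.

\begin{corollary}\label{cor:exponent}
Let $\alpha>0$. There is a symmetric tail-regular signal with exponent $\alpha$ for which full disclosure is optimal at every finite horizon if and only if $\alpha\le1$.
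\end{corollary}

The impossibility theorem of \citet{bhj} applies to all $\alpha\ge1$. Corollary~\ref{cor:exponent} divides this range. For $\alpha>1$, disclosure cannot restore efficiency but always helps in large populations. For $\alpha=1$, it may not help at all.

\subsection*{Signals of Any Accuracy}
When signals are weak, aggregation matters most, and the case for withholding information might seem strongest. Even then the planner may be unable to gain.

\begin{theorem}\label{thm:exact}
For every $\eps\in(0,1/2)$, there is a symmetric tail-regular signal with exponent $1/2$ and $\eps_F=\eps$ such that every disclosure policy satisfies
\[
\EE[W]\ \ge\ \frac{\eps}{1-2\sqrt{\eps(1-\eps)}},
\]
with equality if and only if disclosure is full.
\end{theorem}

The idea is to measure the planner's uncertainty by $\sqrt{\pi_t(1-\pi_t)}$. Each action reduces its expectation by a factor that depends only on the agent's social belief. \citet{bhj} use this factor to bound the speed of learning under their transfer scheme. We design the signal so that the number of mistakes per unit of uncertainty removed is the same at every social belief. No belief is then a cheaper source of information than any other, and Jensen's inequality makes pooling strictly wasteful.

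\section{Analysis}\label{sec:analysis}

This section reduces Theorem~\ref{thm:main}(i) to one inequality and describes the curvature estimate behind it. Proofs are in the Appendix.

\subsection{Planner's Belief Dynamics}
Let $z_t$ and $y_t$ be the log-odds of $\pi_t$ and $\nu_t$. Let $R$ be the distribution function of $\xi$ in state $h$, and let $S=1-R$. By symmetry, an agent with social log-odds $y$ errs with probability $R(-y)$ in state $h$ and $R(y)$ in state $\ell$. Define
\[
U(y)=\log\frac{S(-y)}{R(y)}>0,\qquad p(y)=y+U(y),\qquad n(y)=p(-y).
\]
Her action moves the planner's log-odds from $z$ to $z^+=z+U(y)$ if it is high, and to $z^-=z-U(-y)$ if it is low. Under full disclosure these values are $p(z)$ and $-n(z)$.

For the rest of this section the signal is log-concave. With $\sigma(z)=e^z/(1+e^z)$, the density of $R$ is $\varphi=2\sigma g$, and $\varphi(-z)=e^{-z}\varphi(z)$.

\subsection{The Cost of Pooling}
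Let $(1-\sigma(z))V_k(z)$ be the expected number of mistakes made by $k$ agents under full disclosure, starting from public log-odds $z$. Define
\begin{equation}\label{eq:Q}
Q_k(y,z)=R(y)+e^zR(-y)+R(y)V_k(z^+)+S(y)V_k(z^-).
\end{equation}
In the same units, this is the loss from inducing $y$ today and disclosing fully to the next $k$ agents. We have $V_0=0$ and $V_{k+1}(z)=Q_k(z,z)$. Let $\Lambda_k(y)=\partial_yQ_k(y,z)|_{z=y}$ be the marginal externality of an agent's confidence.

\begin{lemma}\label{lem:verify}
For every policy and finite $T$, the excess of $\EE[W_T]$ over its value under full disclosure is
\[
\sum_{t=1}^T\EE\Big[(1-\pi_t)\big(Q_{T-t}(y_t,z_t)-Q_{T-t}(z_t,z_t)\big)\Big].
\]
Full disclosure is uniquely optimal at every finite horizon if
\begin{equation}\label{eq:cert}
Q_k(z,z)-Q_k(y,z)<\Lambda_k(y)\,(e^{z-y}-1)\qquad\text{for all $k\ge0$ and $y\ne z$.}
\end{equation}
\end{lemma}

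The left side of \eqref{eq:cert} is the gain from misleading an agent, and it is sometimes positive. The right side is a charge that averages to zero under \eqref{eq:bayes}.

\subsection{Curvature of the Continuation Loss}
Put $j_k=V_k'-V_k''$. The second derivative of $V_k$ with respect to the odds $e^z$ is $-e^{-2z}j_k(z)$. So $j_k\ge0$ means that the expected loss is concave in the public belief.

\begin{lemma}\label{lem:recursion}
The function $p$ is positive and strictly increasing, and $p'<1$. Writing $p=p(z)$ and $n=n(z)$,
\begin{equation}\label{eq:rec}
\begin{aligned}
j_{k+1}(z)=\varphi(z)&+R(z)p'(z)^2j_k(p)+e^zR(-z)p'(-z)^2j_k(n)\\
&+\int_{-n}^{p}\big[\varphi(z)-\varphi'(z)(1-e^{-u})\big]j_k(u)\,du .
\end{aligned}
\end{equation}
The expression in brackets is nonnegative. Consequently $0\le j_k\le j_{k+1}$.
\end{lemma}

Curvature accumulates as the horizon grows, and too much of it would make pooling profitable. The next lemma bounds it in terms of the slope. For $z\ge0$, let $N_k(z)=1+\int_{-z}^zj_k$. This is one plus the absolute slope of the expected loss with respect to the public belief.

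\begin{lemma}\label{lem:curv}
There is an absolute constant $\delta_0>0$ such that, if $\alpha\le1$ and $g(0)\le\delta_0$, then
\[
j_k(z)\le2g(z)\big(N_k(z)^2+N_k(z)^{3/2}\big)\qquad\text{for all $k\ge0$ and $z\ge0$.}
\]
\end{lemma}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Suppose that the horizon is long and that the planner assigns a small probability $x$ to the low state. An agent who assigns it probability $x'$ breaks a wrong herd with probability about $2F(x')$. The marginal value of doing so turns out to be about $1/(2F(x))$. Her action is therefore worth about $xF(x')/F(x)$. If several values of $x$ are pooled into their mean $x'$, the gain is approximately
\[
F(x')\left(\EE\Big[\frac{x}{F(x)}\Big]-\frac{x'}{F(x')}\right).
\]
For part (ii), we bound the error in this formula and find two histories of equal length whose beliefs lie where $x/F(x)$ is convex. For part (i), we verify \eqref{eq:cert} in two regimes. When the externality is small, the direct cost of misleading the agent dominates. When it is not small, beliefs must be extreme, and concavity of $x/F(x)$ dominates. Lemma~\ref{lem:curv} makes the errors quadratic in $z-y$, which is needed to exclude the pooling of nearby beliefs.

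\section{Conclusions}

An informational externality does not by itself justify hiding information. For accurate, symmetric, log-concave signals, whether it does is essentially decided by the curvature of $q/F(q)$. At every level of accuracy, there are signals for which showing everything minimizes the expected total number of mistakes.

Several questions remain. We have not computed $K$, and the proof would give a large value. Theorem~\ref{thm:main} does not cover signals between its two conditions, such as uniform beliefs, for which $\kappa\equiv1$. When full disclosure is suboptimal, we exhibit an improvement but do not identify the best policy. We also do not know whether the signals in Theorem~\ref{thm:exact} make full disclosure optimal at finite horizons.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:verify}}]
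Signals are unbounded, so $\pi_t,\nu_t\in(0,1)$ almost surely. By \eqref{eq:Q},
\[
(1-\pi_t)Q_k(y_t,z_t)=\EE\big[\mathbf 1(a_t\ne\theta)+(1-\pi_{t+1})V_k(z_{t+1})\mid\mathscr H_t,\nu_t\big].
\]
Take $k=T-t$, subtract $(1-\pi_t)V_{k+1}(z_t)$, take expectations, and sum over $t$. The sum telescopes to $\EE[W_T]-\EE[(1-\pi_1)V_T(z_1)]$, which proves the formula.

Next, $(1-\pi_t)(e^{z_t-y_t}-1)=(\pi_t-\nu_t)/\nu_t$ has mean zero given $\nu_t$. Under \eqref{eq:cert}, each summand therefore has a nonnegative conditional mean given $\nu_t$, and its expectation is positive unless $\pi_t=\nu_t$ almost surely.
\end{proof}

For log-concave signals, $R$ is twice continuously differentiable, and by induction so is $V_k$. We drop the subscript $k$ when it is fixed. Symmetry gives $V(z)=e^zV(-z)$. Hence $B=V-V'$ satisfies
\[
B'=j,\qquad B(-z)=e^{-z}V'(z),\qquad j(-z)=e^{-z}j(z).
\]
For $z\ge0$, define
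\[
\Theta(z)=1+\int_0^z(1-e^{-u})j(u)\,du,\qquad E(z)=\int_0^ze^{-u}j(u)\,du,
\]
so that $N=\Theta+2E$. For $z<0$, set $\Theta(z)=1$ and $E(z)=0$.

The function $(u,v)\mapsto vV(\log(u/v))$ has gradient $(B(-w),B(w))$, where $w=\log(u/v)$. The last two terms of \eqref{eq:Q} are its values at $(e^zS(-y),R(y))$ and $(e^zR(-y),S(y))$. Differentiating in $y$ gives
\begin{equation}\label{eq:slope}
\partial_yQ(y,z)=\varphi(y)\Big[1-e^{z-y}+\int_{z^-}^{z^+}(1-e^{z-y-u})j(u)\,du\Big].
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:recursion}}]
We have
\[
e^{p(z)}=\frac{\int_0^\infty e^x\varphi(z-x)\,dx}{\int_0^\infty\varphi(z-x)\,dx}>1.
\]
Since $\varphi=2\sigma g$ is strictly log-concave, the densities proportional to $\varphi(z-x)$ on $x>0$ increase strictly with $z$ in the likelihood ratio order. So $p$ is strictly increasing, as in \citet{sst}. By direct differentiation and the identity $S(z)e^{-n}=e^zR(-z)$,
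\begin{equation}\label{eq:pprime}
1-p'(z)=\frac{\varphi(z)}{R(z)}(1-e^{-p})>0,\qquad 1-p'(-z)=\frac{\varphi(z)}{S(z)}(e^{n}-1).
\end{equation}

Let $D_\ell=1+B_k(p)-B_k(-n)$ and $D_h=1+B_k(n)-B_k(-p)$. Then
\[
D_\ell-D_h=\int_{-n}^p(1-e^{-u})j_k(u)\,du=\Theta_k(p)-\Theta_k(n),
\]
and \eqref{eq:slope} gives
\begin{equation}\label{eq:Lambda}
\Lambda_k(z)=\varphi(z)\big(\Theta_k(p)-\Theta_k(n)\big).
\end{equation}
Since $B_{k+1}=Q_k-\partial_zQ_k-\partial_yQ_k$ on the diagonal,
\begin{equation}\label{eq:B}
B_{k+1}(z)=R(z)\big(1+B_k(p)\big)+S(z)B_k(-n)-\varphi(z)(D_\ell-D_h).
\end{equation}
Differentiating once more, with $\varphi,R,S$ evaluated at $z$,
\begin{align*}
j_{k+1}(z)={}&\varphi D_\ell-\varphi'(D_\ell-D_h)+\big[R-\varphi(1-e^{-p})\big]p'(z)j_k(p)\\
&+\big[Se^{-n}-\varphi(1-e^{-n})\big]p'(-z)j_k(n).
\end{align*}
By \eqref{eq:pprime}, this is \eqref{eq:rec}.

The bracket in \eqref{eq:rec} is monotone in $u$. Log-concavity of $\varphi$ implies $-\varphi/S\le\varphi'/\varphi\le\varphi/R$. By \eqref{eq:pprime}, the bracket is thus at least $\varphi p'(z)\ge0$ at $u=p$, and at least $\varphi p'(-z)\ge0$ at $u=-n$. So $j_{k+1}=\varphi+\mathcal Lj_k$ for a positive linear operator $\mathcal L$. As $j_0=0$, we get $j_{k+1}-j_k=\mathcal L^k\varphi\ge0$.
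\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:benchmark}}]
By Lemma~\ref{lem:recursion}, $V_{k+1}-V_k$ is concave in the odds $\pi/(1-\pi)$. Hence the mistake probability $(1-\pi)(V_{k+1}-V_k)$ of agent $k+1$ is concave in $\pi$.

For (ii), after $a_1=h$ the public log-odds are $y=p(0)>0$. A subsidy $\tau$ for the low action makes agent 2 behave as if they were $y-\log\frac{1+\tau}{1-\tau}$. Since $p(y)>n(y)$ and $j_{T-2}\ge\varphi>0$, \eqref{eq:Lambda} gives $\Lambda_{T-2}(y)>0$. So the loss falls for small $\tau$. The case $a_1=\ell$ is symmetric.
\end{proof}

We next collect elementary bounds for log-concave signals with $\alpha\le1$. Write $\delta=g(0)$ and $L=\log(2/\delta)$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on the signal or on $k$. The letter $c$ denotes a positive constant that may change between occurrences.

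The hazard rate $\eta(z)$ is the mean of $\beta(\xi)$ given $\xi>z$. Hence, on $[0,\infty)$,
\[
0\le\beta\le\eta\le\alpha\le1,\qquad \eta'=\eta(\eta-\beta),\qquad \varphi/S\le\eta.
\]
So $\delta=\eta(0)/2\le1/2$, and the functions $\eta$, $1/\eta$, $\log g$, $\log G$, and $\log S$ are $1$-Lipschitz on $[0,\infty)$. For $z\ge0$,
\begin{gather}
e^{-z}\le2G(z),\qquad 2\sigma(z)G(z)\le S(z)=2G(z)-R(-z),\label{eq:e1}\\
g(z)/2\le S(z)e^{-n(z)}=e^zR(-z)\le\min\{2g(z),S(z)/2\},\label{eq:e2}\\
n(z)\le p(0)\le L,\qquad U(z)\le-\log R(z)\le4G(z)L.\label{eq:e3}
\end{gather}
To obtain \eqref{eq:e2}, use
\[
e^zR(-z)=\int_z^\infty e^{z-s}\varphi(s)\,ds=S(z)-\int_z^\infty e^{z-s}S(s)\,ds
\]
and the Lipschitz bounds. To obtain \eqref{eq:e3}, use $R(z)\ge\max\{\delta/2,\,1-2G(z)\}$. Note that \eqref{eq:e1} implies $S=2G(1+O(G))$.

The following lemma bounds the value of an action. Define
\[
I(y,z)=1+V(z)-Q(y,z),\qquad \iota(z)=I(z,z)=1-\big(V_{k+1}(z)-V_k(z)\big).
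\]

\begin{lemma}\label{lem:value}
Suppose the signal is log-concave and $\alpha\le1$.
\begin{enumerate}
\item $I(y,z)\le S(y)\big(1+\int_{z^-}^{z^+}j\big)$. If $z^-\le0\le z$, then $I(y,z)\ge S(y)(\Theta(z)-1)$.
\item The function $\iota$ is nonincreasing and at most one. On $[0,\infty)$ we have $S\Theta\le\iota+2g$, and hence $2G\Theta\le1+O(G)$.
\item $E=O(\delta^{3/4}\Theta^{1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
With $R,S$ evaluated at $y$, we have $e^z=Re^{z^+}+Se^{z^-}$ and
\[
I(y,z)=S(1-e^{z^-})+V(z)-RV(z^+)-SV(z^-).
\]
View $V$ as a concave function of the odds. Its tangent at $w$ exceeds it at $z^-$ by $\Delta(w)=\int_{z^-}^w(1-e^{z^--u})j(u)\,du$. Bounding $V(z^+)$ by the tangent at $z$, or $V(z)$ by the tangent at $z^+$, gives
\[
S\big(1-e^{z^-}+\Delta(z)\big)\le I(y,z)\le S\big(1-e^{z^-}+\Delta(z^+)\big).
\]
Let $J(z)=1+\int_0^zj=\Theta(z)+E(z)$. If $z^-\le0\le z$, the lower bound implies
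\begin{equation}\label{eq:lower}
I(y,z)\ge S(y)\max\big\{\Theta(z)-e^{z^-},\ (1-e^{z^-})J(z)\big\}.
\end{equation}
This proves (i).

The function $V_{k+1}-V_k$ is nonnegative and concave in $e^z\in(0,\infty)$, so it is nondecreasing. The rest of (ii) follows from \eqref{eq:lower} at $y=z$, together with \eqref{eq:e1} and \eqref{eq:e2}.

For (iii), let $A=S(z)(1-e^{-n(z)})$, so that $J(z)\le1/A$ by \eqref{eq:lower}. We have $A\ge e^{-z}/4$ and $1-A=R(z)+e^zR(-z)\le2\delta(z+2)$. Thus $J(z)-1=O(\delta e^{4z/3})$, and
\[
E(z)=\int_0^ze^{-u}\,dJ(u)\le O(\delta^{3/4})\int_1^{J(z)}(x-1)^{-3/4}\,dx=O\big(\delta^{3/4}J(z)^{1/4}\big).
\]
Since $J=\Theta+E$ and $\Theta\ge1$, it follows that $J=O(\Theta)$. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:curv}}]
Let $\psi(x)=x^2+x^{3/2}$. We use induction on $k$. The case $k=0$ is trivial. Fix $z\ge0$, evaluate $g,\eta,\beta,\varphi,R,U,p,n$ at $z$, and set
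\[
\Gamma=2G(z),\qquad x=N_k(p),\qquad r=\Gamma x.
\]
Note that $2g=\eta\Gamma$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in the signal, $k$, and $z$.

\emph{Step 1: a bound on $r$.} By \eqref{eq:e1}--\eqref{eq:e3}, $\Gamma-S(p)\le2gU+2ge^{-z}=O(g\Gamma L)$. By Lemma~\ref{lem:value}, $S(p)x\le1+2g+O(\Gamma\delta^{3/4}x^{1/4})$. Hence
\[
r\big(1-O(gL)-O(\delta^{3/4}x^{-3/4})\big)\le1+2g.
\]
For small $\delta$ this gives $r\le2$, and so $g\le\min\{\delta,1/x\}\le\sqrt{\delta/x}$. Substituting back,
\begin{equation}\label{eq:r}
r\le1+o(1)x^{-1/2}.
\end{equation}

\emph{Step 2: a lower bound on $N_{k+1}$.} Since $n\le p$, we have $0<D_h\le D_\ell\le x$. Applying \eqref{eq:B} at $z$ and at $-z$,
\[
N_{k+1}(z)=1+x-S(z)D_\ell-R(-z)D_h-2g(D_\ell-D_h)\ge x+1-(1+\eta)r.
\]
By convexity of $\psi$,
\begin{equation}\label{eq:Nlow}
\psi(N_{k+1}(z))\ge\psi(x)+\big(2x+\tfrac32x^{1/2}\big)\big(1-(1+\eta)r\big).
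\end{equation}

\emph{Step 3: an upper bound on $j_{k+1}$.} We claim that
\begin{equation}\label{eq:rho}
R\,p'(z)^2\,\frac{g(p)}{g}\le1-(1+2\eta+\beta)\Gamma+O(g\Gamma).
\end{equation}
By \eqref{eq:e1} and \eqref{eq:e2}, $R(-z)=O(g\Gamma)$ and $R=1-\Gamma+O(g\Gamma)$. If $\Gamma>1/2$, this suffices, because the left side is at most $R$ and $(2\eta+\beta)\Gamma\le6g=O(g\Gamma)$. If $\Gamma\le1/2$, then \eqref{eq:pprime} gives $p'(z)=1-\eta\Gamma+O(g\Gamma)$. Moreover, $U\ge S(-z)-R=\Gamma-2R(-z)$, so
\[
g(p)/g\le e^{-\beta U}\le1-\beta\Gamma+O(g\Gamma).
\]
Multiplying these estimates proves \eqref{eq:rho}.

Now consider \eqref{eq:rec}. Step 1 at $z=0$ gives $N_k(n)\le N_k(p(0))\le2$. By the induction hypothesis, the term containing $j_k(n)$ is therefore $O(\delta g)$. The first and last terms sum to $\varphi D_\ell-\varphi'(D_\ell-D_h)$, which is at most $2g(1+\beta)x$ because $-\varphi'/\varphi\le\beta$. For the remaining term, use the induction hypothesis, \eqref{eq:rho}, and $g\Gamma x^2=O(\sqrt{\delta x})$. We obtain
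\[
\frac{j_{k+1}(z)}{2g}\le\psi(x)-(1+2\eta+\beta)\,r\,(x+x^{1/2})+(1+\beta)x+o(1)x^{1/2}.
\]
Subtracting this from \eqref{eq:Nlow},
\[
\psi(N_{k+1}(z))-\frac{j_{k+1}(z)}{2g}\ge(1-\beta)(1-r)x+\Big(\frac{3-r}2+\Big(\frac\eta2+\beta\Big)r-o(1)\Big)x^{1/2}.
\]
By \eqref{eq:r} and $0\le\beta\le1$, the right side is at least $(1-o(1))x^{1/2}>0$.
\end{proof}

Under the hypotheses of Lemma~\ref{lem:curv}, Step 1 shows that for $y\ge0$,
\begin{equation}\label{eq:R0}
G(y)\Theta(p(y))\le1,\qquad \Theta(n(y))\le2.
\end{equation}
By Lemma~\ref{lem:value}(iii), $\psi(N)=\Theta^2+O(\Theta^{3/2})$. Combining this with Lemma~\ref{lem:value}(ii), we get on $[0,\infty)$
\begin{gather}
\Theta'\le j=O(g\Theta^2),\label{eq:R1}\\
\Theta'/\Theta\le\eta\big(1+O(G^{1/2})\big).\label{eq:R2}
\end{gather}
The first bound implies $|(1/\Theta)'|=O(g)$. The error in the second is integrable, since $\int_z^\infty\eta G^{1/2}=2G(z)^{1/2}$.

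\begin{lemma}\label{lem:pool}
If $K$ is large enough, the hypothesis of Theorem~\ref{thm:main}(i) implies \eqref{eq:cert}.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Since $0<\eta\le\kappa$, the hypothesis gives $\alpha\le1$ and $\delta\le K^{-4}$. We choose three absolute constants in order: a large $D$, then a small $\lambda_0$, then a large $K$. Thus $\delta$ may be assumed small relative to $D$ and $\lambda_0$.

Because $Q(-y,-z)=e^{-z}Q(y,z)$ and $\Lambda(-y)=-e^{-y}\Lambda(y)$, we may assume $y\ge0$. Evaluate $p,n,U$ at $y$ when no argument is shown, and put
\[
d=z-y,\qquad \Theta_+=\Theta(p),\qquad \Theta_-=\Theta(n),\qquad \lambda=g(y)\Theta_+.
\]
Then $1\le\Theta_-\le\min\{2,\Theta_+\}$ and $0\le\Lambda(y)\le2\lambda$.

We first simplify \eqref{eq:slope}. For $x=z-s\ge0$,
\begin{equation}\label{eq:slope2}
\partial_yQ(s,z)\le\varphi(s)\big[\Theta(p(s)+x)-e^x\Theta(n(s)-x)\big],
\end{equation}
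and the reverse inequality holds for $x\le0$. To see this, compare $1-e^{x-u}$ with $1-e^{-u}$ for $u>0$ and with $e^x(1-e^{-u})$ for $u<0$. If the interval of integration does not contain zero, extend it to zero after this comparison, which preserves the direction of the bound.

Now $p(s)+x=z+U(s)$ and $n(s)-x=U(-s)-z$, and $U(\cdot)$ is decreasing. Integrating \eqref{eq:slope2} from $y$ to $z$ shows that, for either sign of $d$, inequality \eqref{eq:cert} follows from
\begin{equation}\label{eq:goal}
\Theta(p+d)X-\Theta(n-d)Y<(\Theta_+-\Theta_-)(e^d-1).
\end{equation}
Here and below we use the signed integrals
\[
X=\int_y^z\frac{\varphi(s)}{\varphi(y)}\,ds,\qquad Y=\int_y^ze^{z-s}\frac{\varphi(s)}{\varphi(y)}\,ds,\qquad X_0=\int_y^z\frac{g(s)}{g(y)}\,ds.
\]

\emph{Case 1: $\lambda\le\lambda_0$ and $|d|\le D$.} In this case constants may depend on $D$. Rewrite \eqref{eq:goal} as
\[
[\Theta(p+d)-\Theta_+]X+[\Theta_--\Theta(n-d)]Y<\Theta_-(Y-X)+(\Theta_+-\Theta_-)(e^d-1-X).
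\]
We have $(\log\varphi)'=1-\sigma-\beta\in[-1,2]$. On $[-D,\infty)$, $\beta\ge-\eta(D)\ge-2e^D\delta$, so there $(\log\varphi)'\le1-\sigma(-D)/2$. It follows that $Y-X\ge cd^2$ and $e^d-1-X\ge cd^2$. The right side is therefore at least $c\,\Theta_+d^2$.

By \eqref{eq:R1},
\[
\Big|\frac1{\Theta(p+d)}-\frac1{\Theta_+}\Big|=O(g(y)|d|),\qquad \Big|\frac1{\Theta(n-d)}-\frac1{\Theta_-}\Big|=O(\delta|d|).
\]
So the left side is $O(\lambda_0+\delta)\,\Theta_+d^2$, which is smaller.

\emph{Case 2: $\lambda\le\lambda_0$ and $d>D$.} Here $Y\ge(e^d-1)/2$ and $\Theta(n-d)\ge\Theta_-/2$. Also $X\le2X_0$ and $X_0\le d$. It therefore suffices to show
\begin{equation}\label{eq:case2}
8X_0\,\Theta(p+d)<\Theta_+(e^d-1).
\end{equation}
If $X_0\le D$, then \eqref{eq:R1} gives $1/\Theta(p+d)\ge(1-O(\lambda_0D))/\Theta_+\ge1/(2\Theta_+)$. So \eqref{eq:case2} holds once $16D<e^D-1$.

Suppose $X_0>D$. We have $\eta(y)\le1/X_0$, and $\eta(y)U\le4\delta L\le1/4$ by \eqref{eq:e3}. Since $1/\eta$ is $1$-Lipschitz, $\eta\le2/X_0$ on $[p,p+X_0/4]$. Elsewhere $\eta\le1$. By \eqref{eq:R2}, $\Theta(p+d)=O(\Theta_+e^{d-X_0/4})$, and \eqref{eq:case2} holds for large $D$.

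At $y=0$ we have $\lambda\le2\delta$ and $\Lambda(0)=0$. Cases 1 and 2 and symmetry thus give
\begin{equation}\label{eq:zero}
Q(z,z)<Q(0,z)\qquad\text{for all }z\ne0.
\end{equation}
We may now assume $y>0$.

\emph{Case 3: $\lambda\le\lambda_0$ and $d<-D$.} Let $w=\max\{z,0\}$ and $M=\int_w^yg>0$. For $s\in[w,y]$ and $m=s-z$, we claim that
\[
\log\frac{\Theta(n(s)+m)}{\Theta(n(s)-m)}\le m-\tfrac12\min\{m,1\}.
\]
Indeed, $n(s)\le L\le1/(8\delta)$, and $\eta\le4\delta$ on $[0,1/(4\delta)]$. By \eqref{eq:R2}, the left side is $O(\delta m)$ if $m\le1/(8\delta)$. Otherwise it is at most $m-1/(8\delta)+O(1)$. This proves the claim.

Since $n(s)\le p(s)$, the reverse form of \eqref{eq:slope2} yields
\[
\partial_yQ(s,z)\ge\varphi(s)\,\Theta(p(s)-m)\big(1-e^{-\min\{m,1\}/2}\big).
\]
This is nonnegative, and it is at least $g(s)\Theta(p+d)/3$ when $m\ge1$. The part of $[w,y]$ on which $m\ge1$ has $g$-mass at least $M/6$. This is clear if $z\le-1$. Otherwise $y-w\ge2$, and $\int_{w+1}^yg\ge e^{-1}\int_w^{y-1}g\ge M/(2e)$. Using \eqref{eq:zero} if $z<0$, we conclude that
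\[
Q(y,z)-Q(z,z)\ge\Theta(p+d)M/18.
\]
It remains to show that the right side exceeds $\Lambda(y)$.

If $z\ge0$, then $M\ge Dg(y)$, and $1/\Theta(p+d)\le1/\Theta_++O(M)$ by \eqref{eq:R1}. Hence
\[
\frac{\Lambda(y)}{\Theta(p+d)M}\le\frac2D+O(\lambda_0)<\frac1{18}.
\]
If $z<0$, then $p-n\le2y$ gives $\int_n^pg\le2M$. By \eqref{eq:R1}, $\Theta_+-\Theta_-=O(\Theta_+M)$. So $\Lambda(y)=O(\lambda_0M)<M/18$.

\emph{Preparation for $\lambda>\lambda_0$.} From now on, constants may depend on $\lambda_0$. Let $\gamma=G(y)$. Since $\lambda=\eta(y)\gamma\Theta_+$, \eqref{eq:R0} gives
\[
\eta(y)\ge\lambda_0,\qquad \lambda_0\le\gamma\Theta_+\le1,\qquad \gamma\le\delta/\lambda_0.
\]
So $\gamma$ is as small as we wish. By \eqref{eq:e1}--\eqref{eq:e3}, $e^{-y}\le2\gamma$, $U\le-\log(1-2\gamma)=O(\gamma)$, and $n=O(1)$. For $z\ge0$, define
\[
Z=\frac{\gamma}{G(z)}X_0=\frac{1/G(z)-1/G(y)}{(1/G)'(y)}=\int_y^z\exp\Big(\int_y^s\kappa\Big)ds.
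\]
By hypothesis, $\kappa\le1$ on $[0,\infty)$ and $\kappa\le1-c\gamma^{1/4}$ on $[y-1,y+1]$. Therefore
\begin{equation}\label{eq:margin}
e^d-1-Z\ge c\gamma^{1/4}\omega,\qquad\text{where }\omega=\min\{d^2,1\}\max\{e^d,1\}.
\end{equation}

\emph{Case 4: $\lambda>\lambda_0$ and $d\ge-1$.} Let $d_1=\min\{|d|,1\}$. Shifting the interval between $y$ and $z$ by $U$ changes the integral of $\eta$ by at most $Ud_1$. So \eqref{eq:R2} gives
\[
\Big|\log\frac{\Theta(p+d)}{\Theta_+}\Big|\le\Big|\log\frac{\gamma}{G(z)}\Big|+O(\gamma^{1/2}d_1).
\]
Both logarithms, as well as $X$, have weakly the sign of $d$. Also $X=X_0(1+O(\gamma d_1))$, because $0<(\log\sigma)'(s)\le e^{-s}$. Since $|Z|d_1=O(\omega)$, we obtain
\[
\Theta(p+d)X\le\Theta_+\big(Z+O(\gamma^{1/2})\omega\big).
\]
Next, $\Theta_-(e^d-1)-\Theta(n-d)Y\le O(\omega)$. For $d>1$ this is immediate. For $|d|\le1$ it follows from $Y=d+O(d^2)$ and $\Theta(n-d)=\Theta_-+O(|d|)$. As $1/\Theta_+=O(\gamma)$, \eqref{eq:margin} shows that the left side of \eqref{eq:goal} minus the right side is at most
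\[
\Theta_+\,\omega\,\big(-c\gamma^{1/4}+O(\gamma^{1/2})\big)<0.
\]

\emph{Case 5: $\lambda>\lambda_0$ and $d<-1$.} We use the identity $Q(y,z)-Q(z,z)=\iota(z)-I(y,z)$. Lemma~\ref{lem:value}(ii), applied at $p$, gives $2\gamma\Theta_+\le\iota(y)+O(\gamma)$. Hence
\begin{equation}\label{eq:Lup}
\iota(z)\ge\iota(y)\ge\lambda_0,\qquad \Lambda(y)\le\eta(y)\iota(y)+O(\gamma).
\end{equation}

We now bound $I(y,z)$. For $u\ge0$, \eqref{eq:R1} and Lemma~\ref{lem:value}(ii) give $j(-u)=O(e^{-u}/G(u))$. The function $e^{-u}/G(u)$ is nonincreasing, and $z^+-z^-=p+n=y+O(1)$. So the integral of $j$ over the negative part of $[z^-,z^+]$ is at most a constant times
\[
\int_0^{p+n}\frac{e^{-u}}{G(u)}\,du\le G(p+n)^{-1/4}\int_0^\infty e^{-u}(2e^u)^{3/4}\,du=O(\gamma^{-1/4}).
\]
Also $E(z^+)\le E(p)=O(\gamma^{-1/4})$. By Lemma~\ref{lem:value}(i),
\[
I(y,z)\le S(y)\Theta(z+U)+O(\gamma^{3/4}).
\]

If $z<0$, then $\Theta(z+U)=O(1)$, so $\iota(z)-I(y,z)\ge\iota(y)-O(\gamma^{3/4})$. This exceeds $\Lambda(y)$ by \eqref{eq:Lup}, because $\eta(y)\le\kappa(y)\le1-c\gamma^{1/4}$.

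If $z\ge0$, then \eqref{eq:e1} gives
\[
\frac{S(y)}{S(z+U)}\le\frac{\gamma\,e^U(1+e^{-z})}{G(z)}=\frac{\gamma}{G(z)}+O(\gamma).
\]
By Lemma~\ref{lem:value}(ii), $I(y,z)\le\iota(z)\gamma/G(z)+O(\gamma^{3/4})$. Since $1-\gamma/G(z)=-\eta(y)Z\ge0$, \eqref{eq:margin} and \eqref{eq:Lup} yield
\[
\iota(z)-I(y,z)\ge\eta(y)\iota(y)\big(1-e^d+c\gamma^{1/4}\big)-O(\gamma^{3/4})>\Lambda(y)(1-e^d).
\]
This is \eqref{eq:cert}.
\end{proof}

The next lemma treats thin tails and does not need log-concavity. It combines an estimate along the path of unanimous actions, in the spirit of \citet{hmt}, with the uninformed early agents of \citet{sgroi}.

\begin{lemma}\label{lem:thin}
Suppose $F(q)=O(q^{\alpha'})$ for some $\alpha'>1$. Under full disclosure $\EE[W_T]\ge cT^{1-1/\alpha'}$, whereas for each $T\ge2$ some policy achieves $\EE[W_T]=O(\log T)$. Here constants may depend on $F$ and $\alpha'$.
\end{lemma}

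\begin{proof}[\textbf{Proof}]
Let $x_0=0$ and $x_{i+1}=p(x_i)$ be the public log-odds along a run of high actions. For $x\ge0$, $U(x)\le-\log R(x)=O(e^{-\alpha'x})$. So $e^{\alpha'x_i}$ has bounded increments, and $e^{x_t}=O(t^{1/\alpha'})$.

For $x>0$, we have $U(x)\ge S(x)-R(-x)\ge(e^x-1)R(-x)$. Since the steps $x_{i+1}-x_i=U(x_i)$ are bounded, it follows that $\sum_iR(-x_i)<\infty$. The probability that the first $t$ actions are all high is thus at least $c$ in state $h$. It is then at least $ce^{-x_t}\ge ct^{-1/\alpha'}$ in state $\ell$. Summing over $t$ gives the lower bound.

For the upper bound, disclose nothing to the first $\lceil C\log T\rceil$ agents and everything to the others. For large $C$, Hoeffding's inequality shows that the majority of the early actions is wrong with probability at most $1/T$. Each later agent does at least as well as this majority.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
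Part (i) follows from Lemmas~\ref{lem:verify} and~\ref{lem:pool}.

Consider part (ii). If $\alpha>1$, Lemma~\ref{lem:thin} applies. It proves the finite-horizon claim and shows that learning is inefficient. So suppose $\alpha\le1$ and $\Delta:=\kappa(z_0)-1\ge Kg(z_0)^{1/4}$. Then $\Delta\le1$ and $\eta(z_0)\ge1/2$. With $\gamma=G(z_0)$, we get
\[
K\gamma^{1/4}/2\le\Delta\le1.
\]
For large $K$, $\gamma$ is therefore small and $z_0$ is large. Let $\mathcal J=[z_0-\Delta/4,z_0]$. Since $\beta$ is nondecreasing and $\eta$ is $1$-Lipschitz, $\kappa\ge1+\Delta/2$ on $\mathcal J$.

\emph{The value of an action.} On $[z_0-2,z_0+2]$, $G$ is of order $\gamma$ and $U=O(\gamma)$. With unbounded signals and full disclosure, mistake probabilities tend to zero from every interior prior \citep{ss}. So for all large $k$, $\iota\ge1-\gamma$ on this interval. There, Lemma~\ref{lem:value} gives
\[
1-\gamma\le S(z)\Theta(p(z))+O(\gamma^{3/4}),\qquad 2G(z)\Theta(z)\le1+O(\gamma).
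\]
As $p$ is continuous and $p(z)=z+O(\gamma)$, it follows that $2G\Theta=1+O(\gamma^{3/4})$ on $[z_0-1,z_0+1]$. For $y,z\in\mathcal J$, we have $0\le-z^-\le p(y)+1$, because $\log2\le n(y)\le p(y)$ by \eqref{eq:e2}. Applying Lemma~\ref{lem:value} again,
\begin{equation}\label{eq:Iapprox}
I(y,z)=\frac{G(y)}{G(z)}+O(\gamma^{3/4})\qquad\text{for }y,z\in\mathcal J.
\end{equation}

\emph{Two histories to pool.} The sequence $x_0=0$, $x_{i+1}=p(x_i)$ tends to infinity. Since $p$ is increasing, it crosses $\mathcal J$ in steps of size $O(\gamma)$, which is much smaller than $\Delta$. Choose $i<i'$ such that $[x_{i-1},x_i]$ lies in the first third of $\mathcal J$ and $x_{i'}$ lies in the last third. Under full disclosure, $i'-i$ low actions followed by $i$ high actions lead to log-odds $\zeta_1\in[x_{i-1},x_i]$, because $p$ is positive and increasing. A run of $i'$ high actions leads to $\zeta_2=x_{i'}$. Both histories have length $i'$ and positive probability.

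Depart from full disclosure only at date $i'+1$. After each of these two histories, send a common message with a probability chosen so that the history and message jointly have the same probability $w>0$ in state $\ell$. The message induces $y\in\mathcal J$ with $2e^y=e^{\zeta_1}+e^{\zeta_2}$. By Lemma~\ref{lem:verify} and \eqref{eq:Iapprox}, for all large $T$ the expected number of mistakes falls by
\[
\frac w2\left[G(y)\Big(\frac1{G(\zeta_1)}+\frac1{G(\zeta_2)}-\frac2{G(y)}\Big)+O(\gamma^{3/4})\right].
\]
The second derivative of $1/G$ with respect to $e^z$ is $e^{-2z}(\kappa-1)\eta/G$. Since $\zeta_2-\zeta_1\ge\Delta/12$, the bracket is at least $c\Delta^3-O(\gamma^{3/4})$, which is positive for large $K$. Neither the policy nor this bound depends on $T$. Letting $T\to\infty$ proves the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:accurate}}]
We always have $\kappa\ge\beta$. If $\alpha>1$, then $\kappa^*>1$ and Theorem~\ref{thm:main}(ii) applies at large $z$. If $\alpha\le1$, then $g\le\delta\le2R(0)=2\eps_F$ by \eqref{eq:e2}, and (i) follows from Theorem~\ref{thm:main}. For (ii), use $\kappa\le2\alpha$ and $g\le\eta(0)/2\le\alpha/2$.
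\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exponent}}]
Lemma~\ref{lem:thin} rules out $\alpha>1$. Given $\alpha\le1$ and $0<b\le\alpha/32$, take the density $g(z)=\delta\cosh(bz)^{-\alpha/b}$, where $\delta$ is the normalizing constant. This signal is log-concave and tail-regular with exponent $\alpha$, and $\beta(z)=\alpha\tanh(bz)$.

On $[0,\infty)$, $\beta$ is concave and $\EE[\xi-z\mid\xi>z]\le1/\eta(z)$. Since $\eta(z)=\EE[\beta(\xi)\mid\xi>z]$,
\[
\eta(\eta-\beta)\le\beta'\le2b(1-\beta).
\]
At $z=0$ this gives $\delta\le\sqrt b$. Where $\eta>1/4$, it gives $1-\kappa\ge(1-16b)(1-\beta)$. Where $\eta\le1/4$, we have $\kappa\le1/2$. In both cases,
\[
1-\kappa(z)\ge\tfrac12(1-\beta(z))\ge\tfrac12e^{-2bz}.
\]
On the other hand, $g(z)^{1/4}\le\delta^{1/4}\cosh(bz)^{-2}\le4b^{1/8}e^{-2bz}$. So Theorem~\ref{thm:main}(i) applies for small $b$.
\end{proof}

It remains to construct the signals in Theorem~\ref{thm:exact}. We use a shooting argument. Let
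\[
H(a,b)=1-\sqrt{a(1-b)}-\sqrt{b(1-a)},\qquad C=\frac{2\eps}{H(\eps,\eps)}.
\]

\begin{lemma}\label{lem:ode}
For every $\eps\in(0,1/2)$, there is a symmetric tail-regular signal with exponent $1/2$ such that $R(0)=\eps$ and
\begin{equation}\label{eq:equalize}
e^{y/2}R(-y)+e^{-y/2}R(y)=C\,H\big(R(-y),R(y)\big)\qquad\text{for all }y\in\mathbb R.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof}]
On $\Omega=\{(z,a,b):a,b>0,\ a+b<1\}$, define
\begin{align*}
\Phi&=e^{z/2}a+e^{-z/2}b-CH(a,b),\\
\Delta&=-\partial_z\Phi=\tfrac12\big(e^{-z/2}b-e^{z/2}a\big),\\
\Sigma&=e^{z/2}\partial_b\Phi-e^{-z/2}\partial_a\Phi=\frac{C\chi}{2}\Big(\frac{e^{z/2}}{\sqrt{b(1-b)}}-\frac{e^{-z/2}}{\sqrt{a(1-a)}}\Big),
\end{align*}
where $\chi=\sqrt{(1-a)(1-b)}-\sqrt{ab}>0$. The smooth flow
\[
\dot z=\Sigma,\qquad \dot a=-e^{-z/2}\Delta,\qquad \dot b=e^{z/2}\Delta
\]
preserves $\Phi$. We seek an orbit that remains in
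\[
\mathcal R=\{\Phi=0,\ \Sigma>0,\ \Delta>0\}=\Big\{\Phi=0,\ \frac{b(1-b)}{a(1-a)}<e^{2z}<\frac{b^2}{a^2}\Big\}.
\]
In $\mathcal R$ we have $b>a$ and $z>0$. If $\Sigma=\Delta=0$, then $a=b$ and $z=0$. Since $2a/H(a,a)$ is strictly increasing on $(0,1/2)$, the only rest point with $\Phi=0$ is $P_0=(0,\eps,\eps)$. We need three further facts.

First, $\mathcal R$ contains a point at every level $z>0$. On the segment $b=e^{3z/2}a$ in $\Omega$, both inequalities hold. Along it, $\Phi$ tends to $-C$ as $a\to0$ and to a positive number as $a+b\to1$.

Second, for each $\bar z$, the set $\mathcal R\cap\{z\le\bar z\}$ has compact closure in $\Omega$. If $a\to0$, then $b(1-b)\to0$. But $\Phi$ is bounded away from zero near $(a,b)=(0,0)$ and near the line $a+b=1$.

Third, at every point of $\overline{\mathcal R}\setminus\mathcal R$ other than $P_0$, the flow crosses the binding constraint strictly outward. If $\Delta=0<\Sigma$, then $z$ increases while $\dot a=\dot b=0$. If $\Sigma=0<\Delta$, then $\dot z=0$, and the derivative of $\log\frac{b(1-b)}{a(1-a)}$ is a positive multiple of
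\[
\frac{1-2b}{\sqrt{b(1-b)}}+\frac{1-2a}{\sqrt{a(1-a)}}.
\]
This is positive because $b<1-a$.

By the last two facts, the backward orbit of any point of $\mathcal R$ remains in $\mathcal R$. Its coordinates are monotone, so it converges to $P_0$. Take points of $\mathcal R$ at levels $z=2,3,\ldots$ and follow them backward to level $z=1$. A subsequence of the resulting points converges to some $P\in\overline{\mathcal R}$. By continuous dependence on initial conditions, the forward orbit of $P$ remains in $\overline{\mathcal R}$. By the third fact, it lies in $\mathcal R$. Along it $z\to\infty$, since otherwise it would converge to a rest point with $z\ge1$.

The full orbit of $P$ thus defines continuous functions $a,b$ on $[0,\infty)$ with $\Phi=0$ and $a(0)=b(0)=\eps$, and with $b'=-e^za'>0$ on $(0,\infty)$. From $e^za<b$ we get $a\to0$ and
\[
\eps e^{-z/2}\le CH(a,b)\le2e^{-z/2}.
\]
So $b\to1$. Then $a(z)=\int_z^\infty e^{-s}\,db(s)\le e^{-z}(1-b(z))$, which implies $H(a,b)\sim(1-b)/2$. Hence $1-b(z)$ is of exact order $e^{-z/2}$.

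Set $R(z)=b(z)$ and $R(-z)=a(z)$ for $z\ge0$. Let $\xi$ have distribution $R$ in state $h$, and let $-\xi$ have distribution $R$ in state $\ell$. The relation $b'=-e^za'$ says that $\xi$ is its own log-likelihood ratio. This signal is continuous and symmetric, and it satisfies \eqref{eq:equalize}. It has exponent $1/2$ because $F(1/(1+e^z))=(a(z)+1-b(z))/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Take the signal of Lemma~\ref{lem:ode} and any policy. Let $\rho_t=\sqrt{\pi_t(1-\pi_t)}$ and $H_t=H(R(-y_t),R(y_t))>0$. Bayes' rule gives $\EE[\rho_{t+1}\mid\mathscr H_t,\nu_t]=\rho_t(1-H_t)$. By \eqref{eq:equalize}, \eqref{eq:bayes}, and Jensen's inequality,
\[
\PP[a_t\ne\theta]=C\,\EE\big[\sqrt{\nu_t(1-\nu_t)}\,H_t\big]\ge C\,\EE[\rho_tH_t]=C\big(\EE[\rho_t]-\EE[\rho_{t+1}]\big),
\]
with equality if and only if $\nu_t=\pi_t$ almost surely. In particular, $\EE[W]\le C/2$ under full disclosure.

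Now consider any policy with $\EE[W]<\infty$. The planner observes $a_t$, so
\[
\EE[\min\{\pi_{t+1},1-\pi_{t+1}\}]\le\PP[a_t\ne\theta]\to0,
\]
and hence $\EE[\rho_t]\to0$. Summing over $t$ gives $\EE[W]\ge C\rho_1=C/2$, with equality if and only if disclosure is full. Finally, $C/2=\eps/(1-2\sqrt{\eps(1-\eps)})$.
\end{proof}

\end{document}
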